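# Repeated Eigenvalues Make Training Paths Fragile in Matrix Sensing: A Sharp Theory of Trajectory Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Train an over-parameterized matrix sensing model twice from the same small initialization, once on clean measurements and once on noisy ones. Both runs end near the target, but how far apart can they be on the way? We answer this question for gradient flow under a small restricted isometry constant $\delta$. Let $\alpha$ be the initialization scale, $n$ the dimension and $k$ the search rank. If the nonzero eigenvalues of the target are distinct, the largest amplification of noise along the path from a Gaussian initialization is $\Theta(\log(1/\alpha)+\sqrt{n/k})$. Extra width therefore makes the path more robust. If only the largest eigenvalue is repeated, the worst-case amplification is $\alpha^{-\Theta(\delta^2)}$. If a smaller eigenvalue is repeated, it is $\alpha^{-\Theta(\delta)}$. In the last two cases, polynomially small noise can separate the runs by a constant, however small $\delta$ is.

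## 1 Introduction

In positive-semidefinite matrix sensing, a matrix $M_\star\succeq0$ of rank $r$ is estimated from linear measurements $y_w=\mathcal A(M_\star)+w$. The Burer–Monteiro approach minimizes

$$
f_w(X)=\tfrac12\|\mathcal A(XX^\top)-y_w\|_2^2,\qquad X\in\mathbb R^{n\times k},\tag{1}
$$

where the search rank $k$ may exceed $r$.

Most robustness results for (1) concern the end of training. Under the restricted isometry property (RIP), second-order critical points lie within a noise-dependent distance of $M_\star$ (Bhojanapalli et al. 2016; Zhang 2025). Gradient descent from a small initialization attains similar accuracy (Ding et al. 2022; Wind 2023).

Shi and Ma (2026) propose a paired view, in which a noisy solution is compared with its clean counterpart. Their trajectory case study pairs entire runs through $\Delta_t=\|M_t^w-M_t^0\|_F$, where $M_t^w=X_t^w(X_t^w)^\top$ and the runs share an initialization. They obtain $\Delta_t=O(\|w\|_2)$ on windows where a local contraction condition holds. Their curvature margin involves a ratio with denominator $\lambda_k(M_t^w)$, which is at most $\alpha^2$ at the start of training. The condition is thus not designed for the stage in which the signal is learned.

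This leaves a natural question: **how large can $\Delta_t/\|w\|_2$ become over the whole run, and what determines its size?** The question matters whenever an intermediate iterate is used, as in early stopping. Separate recovery bounds for the two runs do not answer it, since one run may leave a saddle before the other. Grönwall's inequality gives only $\alpha^{-C}$, with an exponent that does not improve with $\delta$.

**Contributions:**

- **A sharp law for distinct eigenvalues.** We prove matching upper and lower bounds of order $\log(1/\alpha)+\sqrt{n/k}$, with no assumption on the trajectory. The dependence on $k$ is opposite to the trend that Shi and Ma report for stationary points.
- **A classification by multiplicity.** Logarithmic sensitivity holds for all operators with small RIP constant if and only if the nonzero eigenvalues are distinct. For every other target we determine the worst-case exponent up to a constant factor.

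## 2 Related Work

**Robustness of endpoints.** Zhang (2025) and McRae and Zhang (2026) give sharp recovery guarantees for second-order points. Breiding and Vannieuwenhoven (2022) characterize the condition number of a low-rank least-squares solution. These quantities do not depend on the initialization scale, whereas trajectory sensitivity does.

**Dynamics from small initialization.** Stöger and Soltanolkotabi (2021) analyze gradient descent by separating signal and slack components. Wind (2023) allows adversarial perturbations and bounds the final error. Jin et al. (2023) show that the clean run approaches the best rank-$j$ fits in order, assuming distinct eigenvalues for simplicity. For paired stability, we show that this assumption is necessary. Wang and Chou (2026) study how perturbations affect the low-rank phases of fully observed deep factorization. Ma and Fattahi (2024) handle small initialization in matrix completion by weakening the coupling in leave-one-out analysis. We know of no earlier sharp bound on the distance between paired sensing trajectories.

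**Tools.** Our Schur complements are a matrix form of the signal–slack decomposition. Using one split for each rank follows Jin et al., and our variable $Z$ corresponds to the misalignment matrix tracked by Wind. We also use Kato's (1966) transport of spectral projectors, the symmetric logarithmic derivative from quantum estimation (Helstrom 1976), and the classical linearization of Riccati equations (Reid 1972).

## 3 Problem Setup and Notation

Let $1\le r<n$ and $r\le k\le n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The distinct eigenvalues of $M_\star$ are $\nu_1>\dots>\nu_p>\nu_{p+1}=0$, and $\nu_j$ has multiplicity $r_j$ for $j\le p$. **Positive constants $c,C$, including numbered ones, depend only on the nonzero eigenvalues and their multiplicities.**

The operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ has $(\delta,q)$-RIP if $|\|\mathcal AQ\|_2^2-\|Q\|_F^2|\le\delta\|Q\|_F^2$ whenever $\operatorname{rank}Q\le q$. Put $E=\mathcal A^*\mathcal A-I$ and $Y_w=\mathcal A^*y_w$. Rank-two RIP gives

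$$
\|E(Q)\|\le\delta\|Q\|_*,\qquad \|\mathcal A^*w\|\le\sqrt{1+\delta}\,\|w\|_2.\tag{2}
$$

For the first bound, apply RIP to $uu^\top\pm vv^\top$ with unit $u,v$, polarize, and sum over the eigenvectors of $Q$.

We study $\dot X=-\frac12\nabla f_w(X)$ from $X_0=\alpha\Gamma$, where $\|\Gamma\|=1$. The matrix $M=XX^\top$ satisfies

$$
\dot M=BM+MB-2M^2,\qquad B=Y_w-E(M).\tag{3}
$$

Set $L=\log(1/\alpha)$ and $T=5L/\nu_p$. The clean run is within $C\alpha$ of $M_\star$ from time $T$ on (Proposition 1).

**Definition 1 (Paired trajectory sensitivity).**

$$
\mathsf{Sens}(\alpha)=\sup_{w\ne0}\ \max_{0\le t\le T}\frac{\|M_t^w-M_t^0\|_F}{\|w\|_2}.
$$

Let $V$ contain the top $r$ orthonormal eigenvectors of $Y_0$, and let $v$ be the first of them. Define

$$
\chi=\frac1{\sigma_r(V^\top\Gamma)},\qquad \chi_1=\frac{\|\Gamma\Gamma^\top v\|_2}{\|\Gamma^\top v\|_2^2}.
$$

These satisfy $1\le\chi_1\le\chi$.

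**Assumption 1.** The operator has $(\delta,2k)$-RIP with $0<\delta\le c_0$. Moreover, $\chi<\infty$ and $\alpha\le(2k\chi)^{-C_0}$. Here $c_0$ is sufficiently small and $C_0$ is sufficiently large.

## 4 Stability of the Spectral Pivots

During training, the eigenvalues of $M$ differ by powers of $\alpha$. We use coordinates that measure each on its own scale. Proofs are in the appendix.

**A frame adapted to the data.** Fix $\omega$ with $\|\mathcal A^*\omega\|\le2$, which holds for every unit vector. Put

$$
w=s\omega,\qquad 0\le s\le s_0:=\frac c{L+\chi},\qquad \eta=\delta+\frac1L.
$$

A prime denotes $\partial_s$ and a dot denotes $\partial_t$.

By (2), $\|Y_w-M_\star\|\le C\eta$. The spectrum of $Y_w$ therefore forms $p+1$ separated clusters, whose projectors satisfy $\|P_j'\|\le C$. Start from an ordered eigenbasis $O(0)$ of $Y_0$ and solve $O'=(\sum_jP_j'P_j)O$. Then $O$ is orthogonal, $\|O'\|\le C$, and $O^\top P_jO$ does not depend on $s$.

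We write all matrices in the basis $O(s)$. With $\tau=\operatorname{tr}M$ and $\xi=\|M'\|_*$, we have $B=Y+F$, where $Y=\operatorname{diag}(Y_1,\dots,Y_{p+1})$ and

$$
\|Y_j-\nu_jI\|\le C\eta,\quad \|Y'\|\le C,\quad \|F\|\le\delta\tau,\quad \|F'\|\le C\delta(\tau+\xi).\tag{4}
$$

Returning to a fixed basis changes $M'$ by a commutator of nuclear norm at most $C\tau$.

**Block Cholesky coordinates.** For $1\le j\le p$, split the coordinates into the first $j$ blocks $(+)$ and the rest $(-)$. Define

$$
S_j=M_{++},\quad Z_j=M_{-+}S_j^{-1},\quad R_j=M_{--}-Z_jS_jZ_j^\top,\quad W_j=R_j\otimes S_j^{-1},
$$

together with $J_j=\binom I{Z_j}$ and $\Pi_j=(-Z_j,\ I)$. Set $R_0=M$ and $\Pi_0=I$.

The *pivot* $D_j$ is the leading $r_j\times r_j$ block of $R_{j-1}$. Let $\zeta_j$ and $\ell_j$ be the last block columns of $Z_j$ and $J_j$, and let $\pi_j$ be the first block row of $\Pi_{j-1}$. Block elimination gives

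$$
M=\sum_{j=1}^p\ell_jD_j\ell_j^\top+\operatorname{diag}(0,R_p).\tag{5}
$$

**Lemma 1 (Coordinate dynamics).** At each split, omit the index $j$ and put $A_+=Y_++F_{++}+F_{+-}Z$ and $A_-=Y_-+F_{--}-ZF_{+-}$. Then

$$
\begin{aligned}
\dot Z&=Y_-Z-ZY_++\Pi FJ+RF_{-+}S^{-1}-2RZ,\\
\dot R&=A_-R+RA_-^\top-2R^2,\\
\dot W&=\mathbf AW+W\mathbf A^\top+2R\otimes J^\top J,
\end{aligned}\tag{6}
$$

where $\mathbf A=(A_--R)\otimes I-I\otimes A_+^\top$. The pivots satisfy

$$
\dot D_j=2\nu_jD_j-2D_j^2+\Psi_jD_j+D_j\Psi_j^\top,\tag{7}
$$

where $\Psi_j=Y_j-\nu_jI+\pi_jF\ell_j-D_j\zeta_j^\top\zeta_j$.

The spectral gaps damp $Z_j$ and $W_j$. To measure the response of a pivot, define the symmetric matrix $U_j$ by $D_j'=U_jD_j+D_jU_j$.

**Lemma 2 (Pivot response).**

$$
\frac d{dt}\|U_j\|_F\le-2\lambda_{\min}(D_j)\|U_j\|_F+2\|[\Psi_j,U_j]\|_F+2\|\Psi_j'\|_F.\tag{8}
$$

The condition number of $D_j$ does not appear in (8). The commutator, which can cause exponential growth, vanishes when $r_j=1$.

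## 5 Multiplicity and the Three Sensitivity Cases

We first describe the mechanisms informally and then state the theorem.

### 5.1 Distinct Eigenvalues

A mode with growth rate $\mu$ and direction $v$ becomes visible near time $\mu^{-1}\log(1/\|X_0^\top v\|_2)$. Noise changes $\mu$, which shifts this time by order $L\|w\|_2$. Noise also rotates $v$, which contributes a shift of order $\chi_1\|w\|_2$. A wider Gaussian initialization is closer to isotropic, so the second shift decreases with $k$.

### 5.2 Repeated Eigenvalues

Inside a repeated eigenspace, the distortion $E$ decides which direction grows fastest. This ranking can reverse when a mode is learned. Noise transfers part of the former leader's amplitude to the new leader, and the transferred part then gains at a rate of order $\delta$.

If a larger eigenvalue triggers the reversal, the gain lasts for a time of order $L$. At the top of the spectrum, one of the tied modes must trigger it, and the others are learned within a further time $O(\delta L)$.

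### 5.3 Main Theoretical Result

**Theorem 1 (Three sensitivity laws).** Suppose Assumption 1 holds.

1. **Distinct eigenvalues.** If every $r_j=1$, then
$$
c\,\frac{(L+\chi_1)^2}{L+\chi}\le\mathsf{Sens}(\alpha)\le C(L+\chi).
$$
2. **Repeated top eigenvalue.** If $r_1>1$ and $r_j=1$ for $2\le j\le p$, then $\mathsf{Sens}(\alpha)\le\alpha^{-C\delta^2}$ for all sufficiently small $\alpha$.
3. **Repeated lower eigenvalue.** If $r_j>1$ for some $2\le j\le p$, then $\mathsf{Sens}(\alpha)\le\alpha^{-C\delta}$ for all sufficiently small $\alpha$.

Cases 2 and 3 are sharp. For every such target and every $0<\delta\le c_0$, there is an operator with RIP constant $\delta$ at all ranks that has the following property. For every $k\ge r$, every $\Gamma$ with $\chi<\infty$, and all sufficiently small $\alpha$, there is a noise vector with

$$
\max_{t\le T}\Delta_t\ge\frac{\nu_p}{20},\qquad
\|w\|_2\le\begin{cases}\alpha^{c\delta^2}&\text{in case 2},\\ \alpha^{c\delta}&\text{in case 3}.\end{cases}
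$$

**Corollary 1 (Width improves trajectory robustness).** In case 1, let $k\ge2r$ and $\Gamma=G/\|G\|$, where $G$ is a standard Gaussian matrix independent of $\mathcal A$. With probability at least $1-Ce^{-ck}$, for all $\alpha\le n^{-C}$,

$$
\mathsf{Sens}(\alpha)\asymp\log(1/\alpha)+\sqrt{n/k}.
$$

The amplification is transient. The next bound is of the type proved by Ding et al. (2022) and Wind (2023), and we include it for our setting.

**Proposition 1 (After training).** Under Assumption 1, if $\|w\|_2\le s_0$, then $\|M_t^w-M_\star\|_F\le C(\|w\|_2+\alpha)$ for all $t\ge T$.

**Remark 1 (Few measurements suffice).** For $\|\mathcal A^*w\|\le s_0$, the proof of case 1 uses only rank-two RIP and gives

$$
\max_{t\le T}\|M_t^w-M_t^0\|_*\le C(L+\chi)\|\mathcal A^*w\|.
$$

Hence $m\ge Cn$ Gaussian measurements suffice for this bound at every width (Candès and Plan 2011).

## 6 Conclusion

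The multiplicities of the target decide whether worst-case trajectory sensitivity is logarithmic or polynomial in $1/\alpha$. When the eigenvalues are distinct, over-parameterization reduces it.

Our results concern gradient flow, and we have not optimized the dependence on the rank or the spectral gaps. The operators attaining the polynomial rates are structured. We do not determine the rate for a typical operator and a target with repeated eigenvalues.

## Appendix A: Missing Details and Proofs

Time derivatives of norms and extreme eigenvalues are one-sided derivatives. Put $g=\min_j(\nu_j-\nu_{j+1})$. Assumption 1 lets us take $\eta$, $\alpha$ and $\log(k\chi)/L$ smaller than any given constant. The symbol $C_\Gamma$ denotes a constant that may depend on everything except $\alpha$, $w$ and $t$.

### A.1 Missing Details of Section 4

**Proof of Lemma 1.** We have $M=JSJ^\top+\operatorname{diag}(0,R)$, $\Pi J=0$ and $\Pi M=(0,R)$. Thus any variation of $M$ satisfies

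$$
dR=\Pi\,dM\,\Pi^\top,\qquad dZ\,S=\Pi\,dM\tbinom I0.\tag{9}
$$

Substituting (3) gives the equations for $Z$ and $R$. The leading block of (3) is

$$
\dot S=A_+S+SA_+^\top-2SJ^\top JS.
$$

In particular, $S$ stays invertible while $Z$ and $M$ stay bounded. Its inverse satisfies

$$
\tfrac d{dt}S^{-1}=-A_+^\top S^{-1}-S^{-1}A_++2J^\top J,
$$

which gives the equation for $W$. Finally, the first block column of $R_{j-1}$ is $\binom I{\zeta_j}D_j$. Taking the leading block of the equation for $R_{j-1}$ gives (7). ∎

**Proof of Lemma 2.** Differentiate (7) in $s$, and differentiate $D'=UD+DU$ in $t$. Comparing the results gives

$$
\dot UD+D\dot U=-4DUD+QD+DQ^\top,\qquad Q=[\Psi,U]+\Psi'.
$$

In an eigenbasis of $D$, with eigenvalues $d_a$, the entries of $\dot U$ are

$$
-\frac{4d_ad_b}{d_a+d_b}U_{ab}+\frac{d_bQ_{ab}+d_aQ_{ba}}{d_a+d_b}.
$$

The damping coefficient is at least $2\lambda_{\min}(D)$. The matrix of second terms has Frobenius norm at most $2\|Q\|_F$. ∎

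### A.2 Bounds Along the Trajectory

**Initial values.** In the moving frame, $\|X_0'\|\le C\alpha$. Since $s\le c/\chi$, the rows $X_+$ of $X_0$ at any split have smallest singular value at least $\alpha/(2\chi)$. At $t=0$ we have $Z=X_-X_+^\dagger$, and $D_j^{-1}$ is a principal block of $S_j^{-1}$. Together with (9), this gives

$$
\|Z_j\|\le2\chi,\qquad \frac{\alpha^2}{4\chi^2}I\preceq D_j\preceq\alpha^2I,\qquad \|W_j\|+\|Z_j'\|+\|W_j'\|+\|U_j\|\le C\chi^4.
$$

We need two sharper estimates. First, $\frac12(\log\det S_j)'=\operatorname{tr}(X_+'X_+^\dagger)=O(\chi)$. Since $\det D_j=\det S_j/\det S_{j-1}$, with $\det S_0=1$, we obtain

$$
|U_j(0)|\le C\chi\quad\text{if }r_j=1.\tag{10}
$$

Second, $R'=(\Pi X_0')(\Pi X_0)^\top+(\Pi X_0)(\Pi X_0')^\top$ and $\|\Pi X_0\|^2=\|R\|\le\alpha^2$. Hence

$$
\|R_p'(0)\|_*\le Ck\chi\alpha^2.\tag{11}
$$

**Lemma 3 (Early phase).** Let $t_0=C_1\log(\chi L)$, with $C_1$ large. On $[0,t_0]$ we have $\tau+\xi\le\alpha$. On this interval, the matrices

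$$
R_j,\quad D_j,\quad A_\pm-Y_\pm,\quad \pi_jF\ell_j,\quad D_j\zeta_j^\top\zeta_j
$$

and their $s$-derivatives have norm $O(\sqrt\alpha)$. At $t_0$, the matrices $Z_j,W_j,Z_j',W_j'$ have norm at most $1/L$.

*Proof.* While $\tau\le1$, equations (3) and (4) give $\dot\tau+\dot\xi\le C(\tau+\xi)$. Therefore $\tau+\xi\le Ck\alpha^2e^{Ct_0}\le\alpha$, by the choice of $C_0$.

Suppose that $Z_j,W_j,Z_j',W_j'$ have norm at most $\alpha^{-1/10}$ up to some time. We have $\|F\|+\|F'\|+\|R\|\le C\alpha$, and (9) gives $\|R'\|\le C\alpha^{4/5}$. Also, $RF_{-+}S^{-1}$ is $W$ applied to $F_{-+}$. The listed matrices are consequently $O(\sqrt\alpha)$ together with their $s$-derivatives. Moreover,

$$
\dot Z=Y_-Z-ZY_++O(\sqrt\alpha),\qquad \dot W=\mathbf YW+W\mathbf Y+O(\sqrt\alpha),
$$

where $\mathbf Y=Y_-\otimes I-I\otimes Y_+\preceq-\frac g2I$, and the remainders have $s$-derivatives of the same order.

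Since $\|Y'\|\le C$, variation of constants bounds all four matrices by $C\chi^4e^{-gt/4}+C\sqrt\alpha$. This is below $\alpha^{-1/10}$, so the supposition holds throughout $[0,t_0]$. At $t_0$ the bound is below $1/L$. ∎

**Lemma 4 (Main phase).** On $[t_0,T]$ we have $\tau\le C$, $\|W_j\|\le C$ and $\|Z_j\|\le C\eta$. On $[0,T]$ we have $\|\Psi_j\|\le C\eta$ and

$$
\operatorname{tr}R_p\le\bar\rho(t):=k\alpha^2e^{C_2\eta t}\le\alpha,
$$

$$
\|D_j\|\le\nu_j+C\eta,\qquad
\|D_j^{-1}\|\le\frac1{\nu_j-C\eta}+\frac{4\chi^2}{\alpha^2}e^{-2(\nu_j-C\eta)t}.\tag{12}
$$

*Proof.* Starting at $t_0$, suppose that $\|Z_j\|\le1$ and $\tau\le2r\nu_1+1$. Then $\|F\|\le C\delta$, and (3) gives $\|M\|\le2\nu_1$.

At the last split, $\|A_-\|\le C\eta$. By Lemma 3 this also holds before $t_0$. The equation for $R_p$ therefore gives the stated trace bound. The first sum in (5) has rank $r$ and is at most $M$, so $\tau\le2r\nu_1+\alpha$.

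The symmetric part of $\mathbf A$ is at most $-\frac g2I$. Hence $\frac d{dt}\|W\|\le-g\|W\|+C$, and $\|W\|\le C$. The equation for $Z$ now gives

$$
\tfrac d{dt}\|Z\|_F\le-\tfrac g2\|Z\|_F+C\delta.
$$

Thus $\|Z\|\le C\eta$. Both suppositions have been strictly improved, so they hold until $T$.

These bounds and Lemma 3 give $\|\Psi_j\|\le C\eta$. By (7), each extreme eigenvalue $d$ of $D_j$ satisfies $\dot d=2d(\nu_j-d+O(\eta))$. Comparison with the logistic equation proves (12). ∎

### A.3 Upper Bounds in Theorem 1

Define

$$
z=\sum_j\|Z_j'\|_F,\qquad y=\sum_j\|W_j'\|,\qquad u=\frac{\|R_p'\|_*}{\bar\rho}.
$$

On $[t_0,T]$, equation (9) gives $\|R_j'\|+\|D_j'\|\le C\xi$. Differentiate (6), using (4) and Lemma 4, to obtain

$$
\begin{aligned}
\dot z&\le-cz+C+C\eta(\xi+y),\\
\dot y&\le-cy+C(1+\xi+z),\\
\|\Psi_j'\|+\|A_-'\|&\le C+C\eta(\xi+z).
\end{aligned}\tag{13}
$$

In the first line, $-2RZ'$ is dissipative, while $R'Z$ is $O(\eta\xi)$. Each remaining term comes from the gap, from $Y'$, or contains $F$ or $F'$. The matrices $Z_j$ have at most $r$ columns, so passing to the Frobenius norm costs only a constant.

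At the last split,

$$
\dot R_p'=(A_--2R_p)R_p'+R_p'(A_--2R_p)^\top+A_-'R_p+R_p(A_-')^\top.
$$

The symmetric part of $A_--2R_p$ is at most $C\eta I$. For $C_2$ large enough, it follows that $\dot u\le2\|A_-'\|$. Differentiating (5) gives

$$
\xi\le C\sum_j\|D_j\|\,(\|U_j\|_F+z)+\alpha u.\tag{14}
$$

Now set

$$
\mathcal V=\sum_j\|U_j\|_F+u+z+C_3\eta y.
$$

Choose $C_3$ so that the damping of $C_3\eta y$ absorbs the term $C\eta y$ in (13). Adding (8) and (13) gives

$$
\dot{\mathcal V}\le C-cz-2\sum_j\lambda_{\min}(D_j)\|U_j\|_F+C\eta(\xi+z)+C\eta\sum_{j:r_j>1}\|U_j\|_F.
$$

Insert (14). The terms $C\eta z$ are absorbed by $-cz$. The terms involving $U_j$ are absorbed by its damping if $r_j=1$ or $\lambda_{\min}(D_j)\ge\nu_j/2$. Therefore

$$
\dot{\mathcal V}\le C+C\alpha\mathcal V+C\eta\sum_{\substack{j:\,r_j>1\\ \lambda_{\min}(D_j)<\nu_j/2}}\|U_j\|_F.\tag{15}
$$

Before $t_0$, Lemmas 2 and 3 give $\dot u\le C$ and

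$$
\tfrac d{dt}\|U_j\|_F\le C+C\eta\,\mathbf 1_{\{r_j>1\}}\|U_j\|_F.\tag{16}
$$

**From $\mathcal V$ to the sensitivity.** By (14), the $s$-derivative of $M$ in a fixed basis has nuclear norm at most $C(1+\mathcal V)$ on $[t_0,T]$. Before $t_0$ it is at most $C\alpha$. Integration in $s$ handles $\|w\|_2\le s_0$.

For $\|w\|_2>s_0$, monotonicity of the loss and $2k$-RIP give $\|M_t^w\|_F\le C(1+\|w\|_2)$. Hence $\Delta_t\le C(L+\chi)\|w\|_2$. It remains to bound $\mathcal V$.

**Case 1.** By (10), (11), (16) and Lemma 3, $\mathcal V(t_0)\le C(\chi+t_0)$. The sum in (15) is empty and $\alpha T\le C$. Thus $\mathcal V\le C(L+\chi)$. This also proves Remark 1.

**Case 3.** For any multiplicities, (15) and (16) give

$$
\mathcal V\le C_\Gamma Le^{C\eta L}\le C_\Gamma L\alpha^{-C\delta}.\tag{17}
$$

For small $\alpha$, increasing $C$ absorbs the prefactor.

**Case 2.** Write (7) for $D=D_1$ as

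$$
\dot D=(Y_1+\widetilde F)D+D(Y_1+\widetilde F)^\top,\qquad \widetilde F=\pi_1F\ell_1-D(I+\zeta_1^\top\zeta_1).
$$

Lemma 3 and (14) show that

$$
\|\widetilde F\|+\|\widetilde F'\|\le
\begin{cases}C\sqrt\alpha,&t\le t_0,\\ C(\tau+\alpha)(1+\mathcal V),&t\ge t_0.\end{cases}\tag{18}
$$

Let $T_-=(1-C_4\eta)L/\nu_1$. For $t\le T_-$,

$$
\tau\le k\alpha^2e^{2(\nu_1+C\eta)t}\le ke^{(C-2C_4)\eta L}.
$$

Put $H=e^{tY_1}$ and $\widehat F=H^{-1}\widetilde FH$. This conjugation, including its $s$-derivative, costs a factor at most $CLe^{C\eta L}$. For $C_4$ large, (17) and (18) therefore give

$$
\int_0^{T_-}(\|\widehat F\|+\|\widehat F'\|)\,dt\le C_\Gamma L^3e^{-\eta L}\le C_\Gamma.
$$

The matrix $\widehat D=\alpha^{-2}H^{-1}DH^{-1}$ solves $\frac d{dt}\widehat D=\widehat F\widehat D+\widehat D\widehat F^\top$. Hence $\widehat D$, $\widehat D^{-1}$ and $\widehat D'$ are bounded by $C_\Gamma$ until $T_-$.

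Write $H'=QH+HQ$ with $Q$ symmetric. In an eigenbasis of $Y_1$, with eigenvalues $\mu_a$,

$$
Q_{ab}=\frac{\tanh(t(\mu_a-\mu_b)/2)}{\mu_a-\mu_b}(Y_1')_{ab},
$$

where the ratio is $t/2$ at equal eigenvalues. Thus $\|Q\|\le CL$. We now have

$$
D'=QD+DQ+\Xi,\qquad \Xi=\alpha^2H(Q\widehat D+\widehat DQ+\widehat D')H,
$$

and $-C_\Gamma LD\preceq\Xi\preceq C_\Gamma LD$. Since $U_1-Q=\int_0^\infty e^{-xD}\Xi e^{-xD}dx$, it follows that $\|U_1\|\le C_\Gamma L$ on $[0,T_-]$.

All other pivots are scalar, so (15) and (16) give $\mathcal V\le C_\Gamma L^2$ on $[t_0,T_-]$. By (12), the sum in (15) is empty after a further time $C\eta L+C_\Gamma$. Consequently

$$
\mathcal V\le C_\Gamma L^2e^{C\eta^2L}\le C_\Gamma L^2\alpha^{-C\delta^2}.
$$

The prefactor is absorbed as before. ∎

### A.4 Lower Bound for Distinct Eigenvalues

Work at $s=0$, and write $d=D_1$, $\mu=Y_1$ and $N=\mathcal A^*\omega$. Put

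$$
\theta=c_1\frac{L+\chi_1}{L+\chi}\ge\frac{c_1}\chi\ge\sqrt\alpha,
$$

where $c_1$ is small. Let $t_1$ be the first time at which $d=\theta$. It is determined by the clean run and does not depend on $\omega$. Lemmas 3 and 4 give $t_0<t_1\le T$. Since $d\le\alpha^2e^{Ct}$, we also have $t_1\ge cL$.

On $[t_0,t_1]$ we have $\dot d\ge\nu_1d$ and $\|R_1\|=d\|W_1\|\le Cd$. Thus $\tau\le Cd+\alpha$ and $\int_{t_0}^{t_1}(\tau+\alpha)\,dt\le C\theta$. For a scalar pivot, $\dot U_1=\mu'+\widetilde F'$. Equation (18) and the bound $\mathcal V\le C(L+\chi)$ give

$$
|U_1(t_1)-U_1(0)-t_1\mu'|\le1+Cc_1(L+\chi_1).\tag{19}
$$

First-order eigenvector perturbation gives $\mu'=v^\top Nv$ and $v'=(\mu I-Y_0)^\dagger Nv$, where $Y_0=\mathcal A^*y_0$. Hence $U_1(0)=h^\top Nv$, with

$$
h=(\mu I-Y_0)^\dagger\frac{\Gamma\Gamma^\top v}{\|\Gamma^\top v\|_2^2},\qquad h\perp v,\qquad \|h\|_2\ge c(\chi_1-1).
$$

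Therefore $U_1(0)+t_1\mu'=\langle\omega,\mathcal AQ\rangle$ for

$$
Q=t_1vv^\top+\tfrac12(hv^\top+vh^\top).
$$

This matrix has rank at most two and Frobenius norm at least $c(L+\chi_1)$, with $c$ independent of $c_1$. Choose $\omega=\mathcal AQ/\|\mathcal AQ\|_2$. RIP and (19) give $U_1(t_1)\ge c(L+\chi_1)$ once $c_1$ is small.

At $t_1$ we have $d'=2\theta U_1$. Undoing the rotation costs at most $C\tau\le C\theta$. Letting $s\downarrow0$ proves $\mathsf{Sens}(\alpha)\ge c\theta(L+\chi_1)$. ∎

**Proof of Corollary 1.** An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values in $[\sqrt a-\sqrt b-x,\sqrt a+\sqrt b+x]$ with probability at least $1-2e^{-x^2/2}$. Applying this to $G$ and $G^\top V$ gives $\chi\le C\sqrt{n/k}$ with the stated probability.

Conditionally on $G^\top v$, the projection of $GG^\top v/\|G^\top v\|_2$ onto $v^\perp$ is a standard Gaussian vector in dimension $n-1$. Also, $\|G^\top v\|_2\le2\sqrt k$ with the stated probability. Hence $\chi_1\ge c\sqrt{n/k}$, and case 1 applies. ∎

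### A.5 Sharpness for Repeated Eigenvalues

**The operator.** Take $M_\star$ diagonal, with $(M_\star)_{11}=\nu_1$. Choose distinct indices $i,l$ with the same nonzero eigenvalue $\nu$. In case 2 take $i=1$. In case 3 take $\nu<\nu_1$. Let $\mathcal A$ be the square root of the positive definite form

$$
\|\mathcal AQ\|_2^2=\|Q\|_F^2+\beta\delta Q_{11}Q_{ii}+\tfrac\delta2Q_{ll}^2,
$$

where $\beta=1$ if $i=1$ and $\beta=2$ otherwise. It has RIP constant at most $\delta$ at every rank. Take

$$
w=\epsilon\mathcal A(e_ie_l^\top+e_le_i^\top),\qquad \|w\|_2=\sqrt2\,\epsilon,
$$

with $\epsilon>0$ chosen below. In this subsection we use the fixed basis, and asymptotic notation refers to $\alpha\to0$ with $\delta$ and $\Gamma$ fixed.

Put $b_j=(M_\star-M)_{jj}$. The matrix $B$ in (3) agrees with $M_\star$ except for

$$
B_{11}=\nu_1+\delta b_i,\quad B_{ii}=\nu+\delta b_1,\quad B_{ll}=\nu+\tfrac\delta2b_l,\quad B_{il}=B_{li}=\epsilon.
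$$

Let $\dot\Phi=B\Phi$ with $\Phi_0=I$. Differentiation verifies that

$$
M_t=\Phi_tX_0\Sigma_t^{-1}X_0^\top\Phi_t^\top,\qquad \Sigma_t=I+2\int_0^tX_0^\top\Phi_x^\top\Phi_xX_0\,dx.
$$

For this operator, $V$ spans the range of $M_\star$. Given a coordinate vector $e_j$ in that range, we can therefore choose $a$ with $X_0a=e_j+a_\perp$, where $a_\perp\in\ker M_\star$, $\|a\|_2\le\chi/\alpha$ and $\|a_\perp\|_2\le\chi$. The map $\Phi$ fixes $\ker M_\star$ pointwise and preserves the range. Since $\Sigma^{-1}\succeq aa^\top/(a^\top\Sigma a)$, every coordinate $h$ in the range satisfies

$$
M_{hh}(t)\ge\frac{(\Phi_te_j)_h^2}{2\chi^2\alpha^{-2}+2\int_0^t\|\Phi_xe_j\|_2^2\,dx},\qquad t\le T.\tag{20}
$$

**The clean run.** Here $B$ is diagonal, so

$$
\dot M_{jj}\le2(B_{jj}-M_{jj})M_{jj}.\tag{21}
$$

Define $t_*=L/((1+\delta/2)\nu)-\sqrt L$. By (21), $M_{ll}=o(1)$ uniformly on $[0,t_*]$.

We next locate a time $T_1$ at which the first mode appears.

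- If $i\ne1$, then (21) gives $M_{ii}\le\nu+\delta\nu_1$, so $B_{11}\ge(1-\delta^2)\nu_1$. Put $T_1=L/((1-\delta^2)\nu_1)$.
- If $i=1$, then $M_{11}\le\min\{\nu,\alpha^2e^{2(1+\delta)\nu t}\}$, so $B_{11}\ge\nu$. Put $T_1=L/((1+\delta)\nu)$, and note that $\int_0^{T_1}M_{11}=O(1)$.

In both cases, $B_{11}\ge(1-\delta^2)\nu_1$ at all times and $\int_0^{T_1}B_{11}\ge L-O(1)$. Applying (20) with $j=h=1$ gives

$$
b_1\le\delta^2\nu_1+o(1)\quad\text{on }I:=[T_1+\sqrt L,\ t_*].\tag{22}
$$

For small $\alpha$, this interval has length $|I|\ge c\delta L$ in case 2 and $|I|\ge cL$ in case 3.

Finally, integrating (21) for $j=1$ gives $\int_0^{t_*}(b_1+\delta b_i)\ge L-O(1)$. Since $b_i\le\nu$ and $\nu t_*\le L$,

$$
\int_0^{t_*}b_1\,dt\ge(1-\delta)L-O(1).\tag{23}
$$

**The noisy run.** Choose $\epsilon=e^{-\delta\nu|I|/5}$. Then $\|w\|_2$ satisfies the bound in Theorem 1. Suppose, for a contradiction, that $\Delta_t\le\nu/20$ on $[0,t_*]$.

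Each noisy $b_j$ is then within $\nu/20$ of its clean value. For small $c_0$ and $\alpha$, equations (22) and (23) give

$$
\int_0^{t_*}B_{ii}\,dt\ge\left(1+\frac\delta4\right)L,\qquad B_{ll}-B_{ii}\ge\frac{\delta\nu}3\quad\text{on }I.\tag{24}
$$

Moreover, the $\{i,l\}$ block of $B$ is at least $\frac\nu2I$ throughout $[0,t_*]$.

The vector $\phi=\Phi e_i$ is supported on $\{i,l\}$. Its entries are nonnegative because $\epsilon>0$. By (24), $\alpha\phi_i(t_*)\to\infty$. The ratio $q=\phi_l/\phi_i$ satisfies

$$
\dot q=\epsilon(1-q^2)+(B_{ll}-B_{ii})q.
$$

On $I$, this gives $\dot q\ge\epsilon+\delta\nu q/4$ whenever $q\le1$. By the choice of $\epsilon$, the ratio reaches $1$ by time $t_*$, and it cannot fall below $1$ again within $I$. Thus $\phi_l(t_*)^2\ge\frac12\|\phi(t_*)\|_2^2$.

The lower bound on the block of $B$ gives $2\int_0^{t_*}\|\phi\|_2^2\le2\|\phi(t_*)\|_2^2/\nu$. Equation (20) now yields $M^w_{ll}(t_*)\ge\nu/4-o(1)$. The clean value is $o(1)$, which contradicts $\Delta_{t_*}\le\nu/20$. This completes the proof of Theorem 1. ∎

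### A.6 Proof of Proposition 1

Use a fixed basis. Put $Q=M-M_\star$ and $N=\mathcal A^*w$. Let $P$ project onto the range of $M_\star$, and set $x=\|QP\|_F$. By (5) and Lemma 4, $\|Q\|\le C\eta$ on $[T/2,T]$.

The first sum $\widehat M$ in (5) has rank $r$ and satisfies $\|M-\widehat M\|_*\le\alpha$. Its compression to the range of $P$ is at least $\nu_p/2$. Its Schur complement vanishes, so

$$
\operatorname{tr}(P^\perp\widehat MP^\perp)\le C\|P^\perp\widehat MP\|_F^2\le C(x+\alpha).
$$

It follows that $\|Q\|_*\le C(x+\alpha)$. Equation (3) reads

$$
\dot Q=-QM_\star-M_\star Q-2Q^2+(N-E(Q))M+M(N-E(Q)).
$$

Multiplying on the right by $P$ and using (2) gives $\dot x\le-\frac{\nu_p}2x+C(\|w\|_2+\alpha)$. Since $e^{-\nu_pT/4}\le\alpha$, we obtain $\|Q_T\|_F\le C(\|w\|_2+\alpha)$.

For $t\ge T$, monotonicity of the loss gives $\|\mathcal AQ_t\|_2\le2\|w\|_2+\|\mathcal AQ_T\|_2$. Both matrices have rank at most $2k$, so RIP completes the proof. ∎
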